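# The Log-Star Law: Critical Learning Rate and Convergence Speed of Gauss-Newton Step-Sized Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

GaNsZO divides a zeroth-order (ZO) gradient estimate by an exponential moving average (EMA) of the Gauss-Newton curvature along the probe. Its general convergence guarantees control this denominator by clipping or by assumption, although in classification the curvature vanishes with the loss. We ask whether the EMA alone is enough. We answer for linear classifiers under the exponential loss, on linearly independent examples that are all support vectors. At every learning rate, unclipped GaNsZO approaches the maximum-margin direction in probability, and the loss decays exponentially. Its sample paths, however, undergo a phase transition. For symmetric data and batch size one, we compute the critical learning rate $\eta_c$ exactly. Above it, the loss is almost surely unbounded. Below it, the direction converges almost surely, and the upper envelope of its error is $(\eta/\eta_c)^{(1+o(1))\log^* t}$, where $\log^*$ is the iterated logarithm. For general data in our class and every batch size, we prove two-sided bounds of the same form.

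## 1 Introduction

ZO optimizers such as MeZO (Malladi et al., 2023) train a model from forward passes. GaNsZO (2026a) adds curvature information while storing only one extra scalar. It measures the Gauss-Newton form along the current probe, folds it into an EMA with weight $\alpha$, and divides the step by the result.

A small denominator produces a large step. The original analysis therefore clips the EMA, and its Remark C.1 argues from experiments that the clip can be dropped. An extended version (GaNsZO, 2026b) uses an inverse-moment assumption and separately treats certain quadratics. Neither determines what happens as a classifier fits its data and the curvature tends to zero. We therefore ask: *Can the moving average do the work of the clip when the curvature vanishes?*

The EMA cuts off the tail of each individual step. But a large step can raise the loss exponentially, which makes the stored curvature obsolete and permits an exponentially larger step. We analyze this feedback. Our contributions are:

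1. We prove convergence in probability for every learning rate, EMA weight in $(0,1)$, batch size and initialization.
2. We prove a phase transition between almost-sure convergence and unbounded loss spikes. For two unit vectors at angle $\varphi$, it occurs exactly at $\eta_c=2\pi\alpha/\sin\varphi$. For $n$ orthonormal examples and a fixed batch size, it occurs at $(1+o(1))\alpha\sqrt{\pi/\log n}$.
3. Below the transition, we show that the almost-sure rate is exponential in $\log^*t$, and so slower than $1/\log\log\cdots\log t$ for any fixed number of logarithms.

## 2 Related Works

**Directional Curvature in ZO Methods.** Random pursuit (Stich et al., 2013) and curvature-aware random search (Kim et al., 2021) adapt the step to a sampled direction. GaNsZO (2026b) quantifies the effect of the EMA weight on quadratics. Song et al. (2026) derive mean-square stability thresholds for linearized ZO dynamics. Our threshold is nonlinear and does not affect convergence in probability.

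**Implicit Bias on Separable Data.** Gradient descent and SGD approach the maximum-margin direction at logarithmic rates (Soudry et al., 2018; Nacson et al., 2019). Normalized steps give polynomial rates (Ji & Telgarsky, 2021), and Li et al. (2026) study mini-batch variants. With large steps, gradient descent can diverge under the exponential loss (Wu et al., 2023). These results do not cover an unbounded stepsize that is correlated with the search direction.

**Heavy Tails in Optimization.** Multiplicative noise can give SGD power-law tails whose index depends on the learning rate (Gürbüzbalaban et al., 2021; Hodgkinson & Mahoney, 2021). Here no learning rate, however small, gives the steps a long-run moment of order above one. The same boundary of integrability appears in universal codes for the integers (Elias, 1975; Rissanen, 1983). We know of no earlier log-star convergence rate for a stochastic optimizer. Our proofs use the classical ideas of fluid limits, a single big jump, regeneration (Nummelin, 1978), and infinite-mean renewal theory (Erickson, 1973).

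## 3 Motivation and Analysis

### 3.1 Preliminaries

Let $a_1,\dots,a_n\in\mathbb R^d$, $n\ge2$, be the examples multiplied by their labels. Write $m_j=a_j\cdot\theta$ for the margins, $q_j=e^{-m_j}$ for the losses, and $L=\frac1n\sum_jq_j$.

**Assumption 3.1.** The $a_j$ are linearly independent. The unique vector $w=\sum_ju_ja_j$ satisfying $a_j\cdot w=1$ for all $j$ has all $u_j>0$.

Thus $w$ is the hard-margin SVM and every example is a support vector. This is typical of sufficiently overparameterized random designs (Hsu et al., 2021).

At each step, independently draw a uniform batch $B_t$ of size $b$ and a probe $z_t\sim\mathcal N(0,I_d)$. Put $s_j=a_j\cdot z_t$. Fix $\eta>0$ and $\alpha\in(0,1)$, and let $\beta=1-\alpha$ and $\kappa=\eta/\alpha$. With $S_t$ equal to $b/\alpha$ times the curvature EMA, GaNsZO is

$$
S_{t+1}=\beta S_t+\sum_{j\in B_t}q_js_j^2,\qquad
\tau_t=\frac{\sum_{j\in B_t}q_js_j}{S_{t+1}},\qquad
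\xi_t:=\theta_{t+1}-\theta_t=\kappa\tau_tz_t. \tag{1}
$$

This is the limit $\mu\to0$ of the original algorithm. For a linear model, it is also the hidden-state implementation of GaNsZO (2026b) at every perturbation scale $\mu$. The initial values $\theta_0$ and $S_0>0$ are arbitrary. We measure the error by

$$\mathrm{err}_t=\bigl|\,\theta_t/|\theta_t|-w/|w|\,\bigr|.$$

Finally, $\log^*x$ is the number of natural logarithms needed to bring $x$ to at most one.

### 3.2 Revisiting the Moving Average

Let $i$ be the example of largest loss in $B_t$, breaking ties by index. Define

$$X_t=\log\frac{q_i}{\beta S_t}\ \le\ Y_t=\log\frac{\max_jq_j}{\beta S_t}.$$

These measure how far the stored curvature lags behind the batch and the full data. For $b=1$, the step is $\kappa z\,s_i/(e^{-X}+s_i^2)$. Without the EMA it would have a Cauchy tail. The EMA cuts that tail off near $e^{X/2}$, so the mean step length grows linearly in $X$.

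## 4 Our Results

### 4.1 Motivation

We first give a heuristic. A step of length $x$ can raise $X$ by order $x$. The next step then has mean length of order $\kappa x$, and it can be exponentially large in $x$. This suggests a tail relation

$$\mathbb P(|\xi|>x)\approx\frac{2\lambda}{x}\,\mathbb P(|\xi|>2\log x),\qquad \lambda\propto\kappa .$$

Under this relation, each further level of an exponential tower contributes $\lambda$ times as much to the mean as the level before. The mean should be finite for $\lambda<1$, and steps larger than $t$ should contribute about $\lambda^{\log^*t}$ to it.

### 4.2 Two Reproduction Numbers

For each $i$, let $z_\perp$ be a standard Gaussian vector in $a_i^\perp$, and put $k_i(r)=\#\{j:a_j\cdot z_\perp>r\}$. Let $p_b(k)$ be the probability that a batch meets a fixed set of $k$ examples exactly once, given that it meets the set. Set $p_b(0)=0$. Define

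$$
\lambda_+=\max_i\frac{\kappa\,\mathbb E\max_ja_j\cdot z_\perp}{\sqrt{2\pi}\,|a_i|},\qquad
\lambda_-=\min_i\frac{\kappa\int_0^\infty\mathbb E\,p_b(k_i(r))\,dr}{\sqrt{2\pi}\,|a_i|}. \tag{2}
$$

Since $\max_ja_j\cdot z_\perp=\int_0^\infty\mathbf 1\{k_i(r)\ge1\}\,dr$ and $p_b(1)=1$, we have $0<\lambda_-\le\lambda_+$. Both numbers are proportional to $\eta/\alpha$.

### 4.3 Theoretical Analysis

Assumption 3.1 is in force throughout. The proofs are in Appendix A.

**Theorem 4.1 (Every learning rate).** For every $\eta>0$, $\mathrm{err}_t\to0$ in probability. Moreover, $\mathbb P(L(\theta_t)\le e^{-ct})\to1$ for some $c>0$.

**Theorem 4.2 (Log-star law).** Suppose $\lambda_+<1$. Almost surely, $\theta_t/t$ converges to a deterministic positive multiple of $w$, and

$$\lambda_-\le\limsup_{t\to\infty}\ \mathrm{err}_t^{\,1/\log^*t}\le\lambda_+ .$$

The average $\frac1T\sum_{t<T}|\xi_t|\,\gamma^{\log^*|\xi_t|}$ almost surely has a finite limit if $1\le\gamma<1/\lambda_+$. It almost surely tends to infinity if $\gamma>1/\lambda_-$.

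**Theorem 4.3 (Unbounded spikes).** If $\lambda_->1$, then $\limsup_tL(\theta_t)=\infty$ almost surely.

## 5 Examples

**Symmetric Data.** Suppose that orthogonal symmetries permute the examples transitively, and that $b=1$ or $n=2$. Then $\lambda_-=\lambda_+=\eta/\eta_c$, where

$$\eta_c=\frac{\alpha\sqrt{2\pi}\,|a_1|}{\mathbb E\,[\max_ja_j\cdot z\mid a_1\cdot z=0]}.$$

For $\eta<\eta_c$, the limit superior in Theorem 4.2 equals $\eta/\eta_c$. For $\eta>\eta_c$, the loss is unbounded. Two unit vectors at angle $\varphi\in(0,\pi)$ give $\eta_c=2\pi\alpha/\sin\varphi$, even with a full batch.

**Orthonormal Data.** Here $\mathbb E\max_ja_j\cdot z_\perp\sim\sqrt{2\log n}$. Size-biasing the intersection of the batch with a $k$-set gives $1-p_b(k)\le(b-1)(k-1)/(n-1)$ for $k\ge1$. Hence $\lambda_+-\lambda_-\le\kappa(b-1)/(2\pi)$. For fixed $b$, both numbers are therefore asymptotic to $(\eta/\alpha)\sqrt{(\log n)/\pi}$. In particular, every fixed learning rate is supercritical on a sufficiently large dataset.

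## 6 Conclusions

The EMA replaces the clip at every learning rate if convergence in probability is the goal. Almost surely, it does so only when $\eta/\alpha$ is small enough, and then at a log-star rate. Heavier smoothing lowers the critical learning rate.

These statements are asymptotic and do not conflict with stable runs of practical length. They do not cover the logistic loss, examples that are not support vectors, or the range $\lambda_-\le1\le\lambda_+$.

## A Proofs

Constants $c,C>0$ may depend on the data and on fixed parameters, but not on the current state. We write $y^\pm$ for positive and negative parts, $\mathcal F_t$ for the history before step $t$, and a prime on a state variable for its next value.

Let $\delta$ be the projection of $\theta$ onto $\mathrm{span}(a_j)\cap w^\perp$, and put $\bar m=w\cdot\theta/|w|^2$. Then $m_j-\bar m=a_j\cdot\delta$ and $\sum_ju_j(m_j-\bar m)=0$. Assumption 3.1 gives

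$$|\delta|\asymp\bar m-\min_jm_j\asymp\max_jm_j-\min_jm_j. \tag{3}$$

Multiplying $S$ and all $q_j$ by one factor leaves the step unchanged. Hence the *state* $\omega=(\delta,Y)$ is a Markov chain. Put $\|\omega\|=|\delta|+|Y|$ and $A_t=\min(1,e^{Y_t})$.

Let $\Lambda(y)=y$ on $[0,1]$ and $\Lambda(y)=1+\Lambda(\log y)$ for $y>1$. Then $|\Lambda-\log^*|\le1$ and $y\Lambda'(y)\to0$ at infinity. For $\gamma\ge1$, put

$$\psi(y)=\gamma^{\Lambda(y)},\qquad\Psi(y)=y\psi(y).$$

Thus $\psi(e^y)=\gamma\psi(y)$ for $y\ge0$, and $\Psi'(y)\sim\psi(y)$.

### A.1 One Step

**Lemma A.1.** Given $\mathcal F_t$ and $B_t$, we can write $\xi=\xi^0+\xi^1$ with $\xi^0$ symmetric, so that:

(a) $\mathbb E|\xi^1|^{3/2}\le C$, $\ \mathbb E|\xi^0|\le C(1+X^+)$, $\ \mathbb E|\xi^0|^2\le Ce^{X/2}$, and $\mathbb P(|\xi^0|>r)\le C/r$.

(b) $\max_j(-a_j\cdot\xi^0)$ is nonnegative and has mean at most $\lambda_+X^++C$.

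(c) $|\xi|\le Ce^X|z|^2$ and $|a_i\cdot\xi|\le C$.

*Proof.* Normalize $q_i=1$, so that $q_j\le1$ on the batch. All sums in this proof are over the batch. Let $z_\perp$ be the projection of $z$ onto $a_i^\perp$, which is independent of $s_i$. Set

$$D=e^{-X}+\sum_jq_js_j^2,\qquad D^0=e^{-X}+s_i^2+\sum_{j\ne i}q_j(a_j\cdot z_\perp)^2,\qquad \xi^0=\frac{\kappa s_iz_\perp}{D^0}.$$

The vector $\xi^0$ is odd in $z_\perp$, hence symmetric.

Since $s_j=a_j\cdot z_\perp+O(|s_i|)$, we have $|D-D^0|\le C|s_i|\sum_{j\ne i}q_j(|s_i|+|s_j|)$. Also $s_i^2\le\min(D,D^0)$, and $q_j/D\le1/(s_i^2+s_j^2)$ for $j\neq i$. Therefore

$$|\xi-\xi^0|\le C+C|z|\sum_{j\ne i}(s_i^2+s_j^2)^{-1/2}.$$

Each $(s_i,s_j)$ is a nondegenerate planar Gaussian, so the right side has all positive moments of order below two.

Next, $|\xi^0|\le\kappa U|z_\perp|$ with $U=|s_i|/(e^{-X}+s_i^2)\le1/|s_i|$. The density of $s_i$ is at most $1/(\sqrt{2\pi}|a_i|)$, so

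$$\mathbb EU\le\frac{\log(1+e^X)}{\sqrt{2\pi}|a_i|}+1,\qquad\mathbb EU^2\le Ce^{X/2}.$$

This gives (a). Part (b) follows from $a_i\cdot\xi^0=0$ and

$$\max_j(-a_j\cdot\xi^0)\le\kappa U\max_j\bigl(-\mathrm{sign}(s_i)\,a_j\cdot z_\perp\bigr).$$

The first bound in (c) uses $D\ge e^{-X}$. For the second, $v=\tau s$ satisfies $\sum q_jv_j^2\le\sum q_jv_j$. Cauchy–Schwarz then gives $v_i^2\le b$. ∎

**Lemma A.2.** Given $\mathcal F_t$:

(a) $\mathbb E\sqrt{Y'^+}\le(1-b/n)\sqrt{Y^+}+C$.

(b) If $1<\gamma<1/\lambda_+$, then $\mathbb E\Psi(Y'^+)\le(1-c)\Psi(Y^+)+C$ and $\mathbb E\Psi(|\xi^0|+|\xi^1|)\le C(1+\Psi(Y^+))$.

(c) $Y'^--Y^-\le W$ for a variable $W$ with $\mathbb EW\le-|\log\beta|+CA_t$ and $\mathbb EW^2\le C$.

*Proof.* We have $S'\ge\beta Se^{X^+}\min(1,s_i^2)$, and the largest log-loss rises by at most $\max_j(-a_j\cdot\xi)$. Hence

$$Y'^+\le(Y^+-X^+)+R,\qquad R=\max_j(-a_j\cdot\xi^0)+C|\xi^1|+|\log\beta|+\log^+(s_i^{-2}).$$

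Given the batch, Lemma A.1 yields

$$\mathbb ER\le\lambda_+X^++C,\qquad\mathbb E\sqrt R\le C,\qquad\mathbb ER^{3/2}\le Ce^{3X^+/8}.$$

With probability at least $b/n$, we have $X=Y$. Subadditivity of the square root proves (a).

For (b), the $3/2$-moment handles $Y$ bounded above, so let $Y$ be large. Choose $\gamma_1\in(\gamma,1/\lambda_+)$. Then $\Psi'\le\gamma_1\psi(Y)$ on $[0,e^Y]$, and $\Psi(Y-X^+)\le\Psi(Y)-X^+\psi(Y)$. On $\{R\le e^Y/2\}$, it follows that

$$\Psi(Y'^+)\le\Psi(Y)-X^+\psi(Y)+\gamma_1\psi(Y)R .$$

The complementary event contributes at most

$$C\,\mathbb E[R^{1.1};R>e^Y/2]\le Ce^{3Y/8-0.4Y}\le C.$$

Since $\mathbb EX^+\ge bY/n$, we obtain

$$\mathbb E\Psi(Y'^+)\le\Psi(Y)-\psi(Y)\bigl[(1-\gamma_1\lambda_+)bY/n-C\bigr]+C .$$

This proves the first claim. Splitting $|\xi^0|+|\xi^1|$ at $e^Y$ in the same way proves the second.

For (c), first suppose $X\ge0$. Then $A_t=1$, $q_i'\ge cq_i$ and $S'\le q_i(1+|s|^2)$, so we may take $W=C+|s|^2$. If $X<0$, then

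$$Y'\ge Y+|\log\beta|-C|\xi|-e^X|s|^2 .$$

By Lemma A.1(c), we may take $W=-|\log\beta|\,\mathbf 1\{Y\le\log\beta\}+Ce^X|z|^2$. Now use $e^X\le A_t$ and $\mathbf 1\{Y>\log\beta\}\le A_t/\beta$. ∎

**Lemma A.3.** The mean step $\bar\xi_t=\mathbb E[\xi_t\mid\mathcal F_t]$ lies in the span of the data, and satisfies $|\bar\xi_t|\le C$ and $w\cdot\bar\xi_t\ge cA_t$. If $Y_t\le M$, then

$$\delta_t\cdot\bar\xi_t\le-cA_t|\delta_t|+C_M,$$

where $c$ does not depend on $M$.

*Proof.* Boundedness follows from $\bar\xi=\mathbb E\xi^1$. Normalize $\max_jq_j=1$, condition on $B$, and put $G=\sum_{j\in B}q_ja_ja_j^\top$. Since $Gw=\sum_{j\in B}q_ja_j$,

$$\mathbb E\xi=\kappa PGw,\qquad P=\mathbb E\frac{zz^\top}{e^{-Y}+z^\top Gz}\succeq cA_tI .$$

By sign symmetry in an eigenbasis of $G$, the matrices $P$ and $G$ commute. Thus $w\cdot\mathbb E\xi\ge cA_t\sum_{j\in B}q_j$, and this sum has mean at least $b/n$.

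Gaussian integration by parts gives $\mathbb E\xi=\kappa\sum_{j\in B}c_ja_j$, with $c_j=\mathbb E[q_j(1-2\tau s_j)/S']$. If $Y\le M$, then $|c_j|\le C_Mq_j$. Finally,

$$\delta\cdot\mathbb E\xi=\kappa\sum_{j\in B}c_j(m_j-m_{\min})-(\bar m-m_{\min})\,w\cdot\mathbb E\xi .$$

The sum is bounded because $q_j=e^{-(m_j-m_{\min})}$. Average over $B$ and use (3). ∎

### A.2 Convergence in Probability

Let $N_t=\sum_{u<t}(\xi_u-\bar\xi_u)$ and $N^*=\max_{t\le T}|N_t|$.

**Lemma A.4.** Uniformly over $\|\omega_0\|\le x\le T$, as $T\to\infty$:

(a) $\sum_{t<T}\mathbb P(Y_t>M)\le CT/\sqrt M$ for $M\ge1$.

(b) $N^*=o_P(T)$, and $\mathbb P(N^*>KT)\le C/K$ for $K\ge1$.

(c) $|\delta_T|^2+c\sum_{t<T}A_t|\delta_t|\le x^2+o_P(T^2)$.

(d) $\sum_{t<T}A_t\ge cT-Cx-o_P(T)$.

*Proof.* Summing Lemma A.2(a) and applying Markov's inequality gives (a).

For (b), apply the $L^{3/2}$ martingale maximal inequality to $\sum(\xi^1_u-\bar\xi_u)$. Truncating $\xi^0_u$ at length $r$ preserves symmetry, so the $L^2$ maximal inequality applies to the truncated sum. Lemma A.1(a) then gives

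$$\mathbb P(N^*>2r)\le\frac{CT}{r^{3/2}}+\sum_{t<T}\mathbb E\min\Bigl(1,\frac{|\xi_t^0|^2}{r^2}\Bigr)\le\frac{CT}{r^{3/2}}+\frac Cr\sum_{t<T}\mathbb E\min\Bigl(1,\frac{e^{Y_t/2}}r\Bigr).$$

Together with (a), this proves both claims.

For (c), let $\tilde\delta_t$ be $\delta_t$ minus the corresponding projection of $N_t$. Then

$$|\tilde\delta_{t+1}|^2\le|\tilde\delta_t|^2+2\delta_t\cdot\bar\xi_t+C(1+N^*).$$

Since $\max_{t\le T}|\delta_t|\le C(T+N^*)$, Lemma A.3 yields

$$|\tilde\delta_T|^2+c\sum_{t<T}A_t|\delta_t|\le x^2+T(C_M+CN^*)+C(T+N^*)\,\#\{t<T:Y_t>M\}.$$

Use (a) and (b), letting $T\to\infty$ and then $M\to\infty$.

For (d), sum Lemma A.2(c) to get $0\le Y_T^-\le x+\sum_{t<T}W_t$. The centered part of the sum is $O_P(\sqrt T)$. ∎

*Proof of Theorem 4.1.* Fix $x=\|\omega_0\|$. By Lemmas A.3 and A.4, $w\cdot\theta_T\ge cT$ with probability tending to one, and $\delta_T=o_P(T)$. The component of $\theta$ orthogonal to the data moves by at most $N^*=o_P(T)$. Both claims follow. ∎

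### A.3 Regeneration

**Lemma A.5.** For every $\eta>0$, the chain reaches each nonempty open set with positive probability from each state. Using auxiliary coins, some steps can be marked as *regenerations* so that:

(a) A regeneration starts and ends in a fixed bounded set, and raises each margin by an amount in $(0,\kappa)$. The resulting state has a fixed law $\nu$, independent of the history before that step.

(b) There is a constant $C$ such that, uniformly over $\|\omega_0\|\le x$, a regeneration occurs within $Cx$ steps with probability tending to one as $x\to\infty$.

*Proof. Construction.* For $v\in(0,1)^n$, define $\tau>0$ by $\beta S\tau^2=\sum_{j\in B}q_jv_j(1-v_j)$, and set $s=v/\tau$. Substitution in (1) shows that the margins increase by $\kappa v$. The map $v\mapsto s$ has the smooth left inverse $s\mapsto\tau(s)s$. Hence these steps give $v$ a positive density on $(0,1)^n$, jointly continuous in $v$ and the state.

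Such steps move $\delta$ anywhere within a fixed distance of its current value. The choice $v=r\mathbf 1$ fixes $\delta$ and changes $Y$ by $|\log\beta|-\kappa r+\log(1-r)$, which ranges over $(-\infty,|\log\beta|)$. Every state can therefore be steered to every other. By continuity, open sets are reached with positive probability.

Some $v=r\mathbf 1$ fixes the state $0$. In the smooth coordinates $(\delta,-\bar m-\log\beta S)$, the derivative of the next state in $v$ is nonsingular there. Indeed, directions modulo $\mathbf 1$ move $\delta$ bijectively, while $\mathbf 1$ fixes $\delta$ and moves the last coordinate. The inverse function theorem gives a bounded neighborhood $O$ of $0$, a law $\nu$ on $O$, and $\epsilon>0$ such that

$$\mathbb P_\omega\bigl(\omega'\in\cdot\,,\ v\in(0,1)^n\bigr)\ge\epsilon\nu\qquad(\omega\in O).$$

Mark this component of the transition, as in Nummelin's splitting. This proves (a). From now on, $\mathcal F_t$ includes the earlier marks.

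*Return to a compact set.* From a state of norm $x$, run a *stage*: stop when the norm is at most $x/16$, or at time $T=\lceil C_0x\rceil$, whichever comes first.

By Lemma A.4(a), times with $|Y_t|>\sqrt x$ contribute $o_P(T)$ to $\sum A_t$. For large $C_0$, parts (c) and (d) thus give, with probability tending to one, a time $t<T$ with $|Y_t|\le\sqrt x$ and $|\delta_t|\le Cx/C_0$. Fix $C_0$ so large that the stage reaches $x/16$ with probability tending to one.

Lemmas A.2(c) and A.4(b) give $\mathbb P(|\delta_T|+Y_T^->Kx)\le C/K$. Hence $\sqrt{(|\delta_T|+Y_T^-)/x}$ is uniformly integrable. Lemma A.2(a) gives $\mathbb E\sqrt{Y_T^+}\le C$. The norm $x'$ at the end of the stage therefore satisfies $\mathbb E\sqrt{x'}\le\sqrt x/2$ whenever $x$ exceeds some $R_0$.

Run stages until one ends in $\mathcal C=\{\|\omega\|\le R_0\}$. Their starting norms $x_k$ satisfy $\mathbb E\sum_k\sqrt{x_k}\le2\sqrt{x_0}$.

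Now let $x_0\le x$ and fix $j$. With probability tending to one, at most $j$ successful stages bring the norm to at most $16^{-j}x$, and their starting norms sum to at most $2x$. The remaining norms sum to more than $x$ with probability at most $2\cdot4^{-j}$. Since $j$ is arbitrary, $\mathcal C$ is reached within $Cx$ steps with probability tending to one.

*Completion.* By accessibility, continuity and compactness, a regeneration occurs from $\mathcal C$ within a fixed number of steps with probability bounded below. The state at the end of such an attempt is uniformly tight, and hence so is the time to return to $\mathcal C$. Repeated attempts show that the regeneration time from $\mathcal C$ is uniformly tight. This proves (b). ∎

Regenerations divide the path into a finite initial segment and a sequence of *cycles*. Measure positions relative to the start of each cycle. Without their final regeneration steps, the cycles are i.i.d. With those steps included, they are stationary and 1-dependent.

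For a cycle started from $\nu$ and occupying times $0,\dots,\zeta-1$, define

$$Z_t=\max_{u\le t}|m(u)-m(0)|_\infty+\sum_{u<t}(1+|s(u)|),\qquad Z=Z_{\zeta-1},$$

$$H=\max_{t<\zeta}\max_j\bigl(m_j(0)-m_j(t)\bigr),\qquad\bar Z(x)=1+\mathbb E\min(Z,x).$$

Thus $Z\ge\zeta-1$ measures the size of the cycle, and $H$ is its deepest fall in margin. The recursion for $S$ gives $\|\omega_t\|\le C(1+Z_t)$.

### A.4 Large Cycles Come from Large Steps

**Lemma A.6.** (a) For every $\eta>0$, $\bar Z(y)\le C(1+\mathbb E\min(H,y))$.

(b) If $1<\gamma<1/\lambda_+$, then $\mathbb E\Psi(Z)<\infty$ and $\mathbb E\sum_{t<\zeta}\Psi(|\xi_t|)<\infty$.

*Proof.* Let $x$ be large, and call $t$ *early* if $t<\zeta$ and $Z_t\le x$. This event is $\mathcal F_t$-measurable, and the expected number of early times is at most $\bar Z(x)$.

Let $Q(x)$ be the expected number of early times with $\max_j|a_j\cdot\xi_t^0|>3x$. Call an early time *exceptional* if $\max_j|a_j\cdot\xi^1_t|+1+|s(t)|>x$. The expected number of exceptional times is at most $C\bar Z(x)x^{-3/2}$.

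If $Z_t$ first crosses $x$ by a step of neither kind, it lands at most at $5x$. By the strong Markov property and Lemmas A.5(b) and A.4(b), we then have $Z\le Kx$ with probability $1-o(1)$, for a constant $K\ge1$. Consequently

$$\mathbb P(Z>Kx)\le Q(x)+C\bar Z(x)x^{-3/2}+o(1)\,\mathbb P(Z>x). \tag{4}$$

By symmetry, at least half of $Q(x)$ comes from steps with $a_j\cdot\xi^0_t<-3x$ for some $j$. Unless it is exceptional, such a step leaves that margin more than $x$ below its initial value. It is not a regeneration, and no later time is early. Hence

$$Q(x)\le2\,\mathbb P(H>x)+C\bar Z(x)x^{-3/2}. \tag{5}$$

Put $I(y)=1+\int_0^y\psi(x)\mathbb P(Z>x)\,dx\ge\bar Z(y)$. Multiply (4) by $\psi(x)$ and integrate over $[x_0,y]$. For large $x_0$, we have $\psi(Kx)\le\gamma\psi(x)$ on this range, and $\int_{x_0}^\infty\psi(x)x^{-3/2}dx$ is arbitrarily small. Both error terms can therefore be absorbed into $I(y)\le I(Ky)$, which gives

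$$I(y)\le C+C\int_{x_0}^y\psi(x)Q(x)\,dx. \tag{6}$$

By (5), the same argument applies with $\mathbb P(H>x)$ in place of $Q(x)$. Taking $\gamma=1$ proves (a).

For (b), let $T_y$ be the first time $t$ with $t=\zeta$ or $Z_t>y$. It is a bounded stopping time with mean at most $\bar Z(y)$. Summing the inequalities of Lemma A.2(b) up to $T_y$ gives

$$\mathbb E\sum_{t<T_y}\bigl(1+\Psi(|\xi^0_t|+|\xi_t^1|)\bigr)\le C\bar Z(y). \tag{7}$$

The integral in (6) is at most a constant times the left side of (7). Thus $I(y)\le C\bar Z(y)$. Since $\psi\to\infty$, we also have $\bar Z(y)\le\epsilon I(y)+C_\epsilon$ for every $\epsilon>0$. So $I$ is bounded, which gives $\mathbb E\Psi(Z)<\infty$. Letting $y\to\infty$ in (7) finishes the proof. ∎

### A.5 The Cascade

Let $\Xi$ be the minimum of $H$, $\max_{t<\zeta}|\delta_t|$ and $\max_{t<\zeta-1}|\xi_t|$, where an empty maximum is zero.

**Lemma A.7.** If $\gamma\ge1$ and $\gamma\lambda_->1$, then $\mathbb E\Psi(\Xi)=\infty$.

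*Proof.* Define the *charge* at time $t$ by

$$\chi_t=\min\Bigl(X_t,\ \min_{j\in B_t\setminus\{i\}}\log(q_i/q_j)\Bigr).$$

Call $t$ *ready* if $\chi_t\ge\chi_*$ and $|\delta_t|\le\chi_t^2$. This is determined by $\mathcal F_t$ and $B_t$.

We will fix a small $\epsilon$, a large integer $\ell$, and then a large $\chi_*$. Constants may depend on $\epsilon$ and $\ell$. All $o(1)$ terms vanish uniformly as $\chi_*\to\infty$.

*A large step.* At a ready time $t$ with charge $\chi$, put $\rho=\kappa/|s_i|$ and consider the event

$$|z_\perp|\le1/\epsilon,\qquad e^{\epsilon\chi}\le\rho\le e^{(1/2-\epsilon)\chi}. \tag{8}$$

On this event,

$$\tau=\frac{s_i+O(e^{-\chi})}{s_i^2+O(e^{-\chi})}=\frac{1+o(1)}{s_i}.$$

Write $e_0=\log q_i(t)$ and $f_j=-\mathrm{sign}(s_i)\,a_j\cdot z_\perp$, so that $f_i=0$. Since $\chi^2=o(\rho)$,

$$\log q_j(t+1)=e_0+\rho(f_j+o(1)),\qquad\log S_{t+1}=e_0+o(\rho). \tag{9}$$

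The vector $-\mathrm{sign}(s_i)z_\perp$ is standard Gaussian in $a_i^\perp$ and independent of $\rho$. On the range in (8), $\rho$ has density $(1+o(1))\,2\kappa/(\sqrt{2\pi}|a_i|\rho^2)$.

*Children.* Call a later step *quiet* if its probe and its increment both have length at most $\sqrt\rho$. Given the past and all batches, a step is quiet with probability $1-o(1)$, by Lemma A.1(a).

Let $V_k$ be the Lebesgue measure of the set of $r>0$ for which $B_{t+k}$ is the first batch after $t$ to meet $\{j:f_j>r\}$, and meets it exactly once. Then

$$\mathbb E\sum_kV_k=\int_0^\infty\mathbb E\,p_b(k_i(r))\,dr .$$

Equivalently, $V_k$ is the amount, if positive, by which the largest $f_j$ in $B_{t+k}$ exceeds zero, the other values in that batch, and the values in the intervening batches.

For $1\le k\le\ell$, call $t+k$ a *child* of $t$ if (8) holds, $V_k\ge\epsilon$, and steps $t+1,\dots,t+k-1$ are quiet. Quiet steps preserve the first relation in (9), and they give

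$$o(\rho)\le\log S_{t+k}-e_0\le\rho\max\bigl(\{0\}\cup\{f_j:j\in B_{t+1}\cup\dots\cup B_{t+k-1}\}\bigr)+o(\rho).$$

A child therefore satisfies

$$(1-o(1))\rho V_k\le\chi_{t+k}\le C\rho,\qquad|\delta_{t+k}|\asymp\rho, \tag{10}$$

so it is ready. Integrating over $\rho$, the expected total charge of the children is at least

$$(1-o(1))(1-4\epsilon)\,\frac{\kappa\chi}{\sqrt{2\pi}|a_i|}\ \mathbb E\sum_{k\le\ell}V_k\mathbf 1\{V_k\ge\epsilon,\ |z_\perp|\le1/\epsilon\}.$$

Choose $\lambda\in(1/\gamma,\lambda_-)$. By (2) and monotone convergence, the parameters can be fixed so that this is at least $\lambda\chi$ for every $i$.

*Generations.* For a fixed batch, the ready states contain a nonempty open set. Lemma A.5 thus shows that a cycle contains a ready time with positive probability. Take the first such time as the root. Restrict to a positive-probability event on which its value $e_0$ is at least $\max_j\log q_j(0)-C$. By induction, generation $g$ has expected total charge at least $c\lambda^g$.

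All descendants lie in the same cycle. Indeed, $Y$ is large at ready times and $|\delta|$ is large between a parent and its child, so none of these steps is a regeneration.

Each generation has at most $\ell$ members. If a child has children of its own, its step has length at least $ce^{c\rho}>\sqrt\rho$. That step is not quiet, so this child has no later sibling. Thus only one member of each generation can have children.

From parent to child, the largest log-loss in the batch increases by at least $\epsilon\rho/2$, and the parent's step has length at least $c\rho$. With (10), this gives $\Xi\ge c\chi_u$ for every member $u$ of every sufficiently late generation.

Finally, a child's charge is at least $(\epsilon/2)e^{\epsilon\chi}$. For large $\chi_*$, the quantity $\epsilon\chi/2$ is therefore at least exponentiated in each generation. Hence $\Lambda(c\chi_u)\ge g-C$ in generation $g$. Combining these facts,

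$$\mathbb E\Psi(\Xi)\ge\frac c\ell\,(\gamma\lambda)^g\longrightarrow\infty .\qquad∎$$

### A.6 Almost-Sure Behavior

The initial segment is finite, so we count time from the first regeneration. A subscript $k$ now refers to cycle $k$, which starts at time $t_k$, with $t_1=0$.

*Proof of Theorem 4.2.* Fix $1<\gamma<1/\lambda_+$ and put $r_t=t\gamma^{-\Lambda(t)}$. This sequence is eventually increasing and regularly varying with index one, and $\Psi(r_t)\asymp t$.

*Speed.* By Lemma A.6(b), the duration and the total step length of a cycle are integrable. The mean increment of $w\cdot\theta$ over a cycle is $\mathbb E\sum_{t<\zeta}w\cdot\bar\xi_t$, which is positive by Lemma A.3. The strong law shows that $t_k/k$ and $w\cdot\theta_t/t$ have positive deterministic limits.

*Upper bound.* Since $\mathbb E\Psi(Z)<\infty$, Borel–Cantelli shows that cycle $k$ has size $O(r_k)$. Hence $|\delta_t|=O(r_t)$.

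For the component orthogonal to the data, use $\sum_k\min(1,y^2/r_k^2)\le C(1+\Psi(y))$. Times in cycle $k$ are at least $k-1$, so Lemma A.6(b) gives

$$\sum_{t\ge1}\mathbb E\min(1,|\xi_t|^2/r_t^2)<\infty .$$

The orthogonal increments are conditionally symmetric. By truncation, martingale convergence and Kronecker's lemma, their sum is $o(r_t)$. Thus $\theta_t/t$ converges to a positive multiple of $w$, and $\mathrm{err}_t=O(\gamma^{-\log^*t})$. Let $\gamma\uparrow1/\lambda_+$ along a sequence.

*Lower bound.* Now take $\gamma>1/\lambda_-$. By Lemma A.7 and the second Borel–Cantelli lemma, $\Psi(\Xi_k)>k$ infinitely often. Each such cycle contains a time $t\asymp k$ with $|\delta_t|\ge k\gamma^{-\Lambda(k)}$. Since $|\theta_t|\asymp t$, we get $\mathrm{err}_t\ge c\gamma^{-\log^*t}$ infinitely often. Let $\gamma\downarrow1/\lambda_-$ along a sequence.

*Step lengths.* The sum of $|\xi_t|\gamma^{\log^*|\xi_t|}$ over a cycle has finite mean for $1\le\gamma<1/\lambda_+$, by Lemma A.6(b). It has infinite mean for $\gamma>1/\lambda_-$, by Lemma A.7. The strong law gives the last assertion. ∎

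*Proof of Theorem 4.3.* Lemma A.7 with $\gamma=1$ gives $\mathbb EH=\infty$. Put $h(x)=1+\mathbb E\min(H,x)$. Both $h(x)$ and $x/h(x)$ are nondecreasing, and $h(x)\to\infty$.

The variables $\min(H,x)/h(x)$ are dominated by $H/h(H)$. They tend to zero pointwise as $x\to\infty$, while their means tend to one. Dominated convergence therefore forces

$$\mathbb E[H/h(H)]=\infty. \tag{11}$$

By Wald's identity and Lemma A.6(a),

$$\mathbb E\,\#\{k:t_k<x\}\ge\frac{x}{\mathbb E\min(\zeta,x)}\ge\frac{cx}{h(x)}.$$

Fix $K>1+|\log\beta|$ and let $F(x)=\mathbb P(H>Kx)$. The last display and (11) give $\sum_k\mathbb EF(t_k)=\infty$.

Since $F$ is nonincreasing and $t_k$ has i.i.d. positive increments,

$$\mathbb E\Bigl(\sum_{k\le N}F(t_k)\Bigr)^2\le2\Bigl(\mathbb E\sum_{k\le N}F(t_k)\Bigr)^2 .$$

The Paley–Zygmund inequality shows that $\sum_kF(t_k)=\infty$ with positive probability. By the Hewitt–Savage law, this probability is one. As $H_k$ is independent of the earlier pairs $(\zeta_j,H_j)$, the conditional Borel–Cantelli lemma gives $H_k>Kt_k$ infinitely often.

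At time $t_k$ the state lies in a fixed bounded set, and $S_{t_k}\ge\beta^{t_k}S_{t_1}$. Every margin is then at most $|\log\beta|\,t_k+O(1)$. Along the cycles with $H_k>Kt_k$, the lowest margin reached therefore tends to $-\infty$. Hence $\limsup_tL(\theta_t)=\infty$. ∎
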